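\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{family}{Game family description}

\title{Loss-Bounded Learnability In Zero-Sum Games By Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main results of Conitzer and Sandholm on BL-WoLF-learnability. These are their central lemma, and the two theorems derived from it: the families {\em get-close-to-one-of-two-targets} and {\em generalized-matching-pennies-with-duds} can be learned with bounded expected loss. We refund the learner in the rounds where it learns something, and count the refunds. The two theorems then need neither the lemma nor any estimate of the probability of learning, and the lemma itself takes three sentences. The same argument sharpens both loss bounds, and shows that the two-target family is learnable without the original restriction on its parameters.
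\end{abstract}

\section{Introduction}

An agent that must play a zero-sum game without knowing its payoffs can be exploited by an opponent who does know them. The opponent may also be able to keep the agent ignorant forever. Often, though, it cannot do both, because exploiting a weakness reveals that weakness. The total cost of ignorance may then be bounded even when the learning time is not.

\citet{CS} formalized this as {\em BL-WoLF-learnability}. Their main results concern families of games in which bad luck can make the realized loss arbitrarily large, so that only the expected loss can be bounded. Their argument, the only published one we know, has two layers. First, a central lemma (their Lemma 1) divides play into epochs. Its proof considers an opponent that maximizes the loss in one epoch, restricts that opponent's strategies, passes to an infinite horizon, and solves a fixed-point equation. Second, for each of two families (their Theorems 7 and 8), the opponent's mixed strategies are divided into those that can end an epoch and those that cannot. The latter are shown to be harmless. For the former, the ratio of the expected loss to the probability of learning is bounded.

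In this paper, we replace both layers by a count that holds on every sequence of play. In matching pennies with duds, for example, the learner is beaten in only two ways. It can be matched, which is no more likely than if it knew the game. Or it can be caught playing a dud, which happens at most once per dud. It does not matter how likely the second event is, or how the opponent should time it.

The games and, in essence, the learning strategies of Section~\ref{se:main} are those of Conitzer and Sandholm. So are the equilibrium and the halving step in Theorem~\ref{th:targets}, and their one-round estimates contain our refunds in averaged form. What we change is the accounting, using familiar ideas. Charging each mistake to a shrinking set of candidates is the method of mistake-bound learning \citep{Littlestone}, which \citet{BD} apply to repeated games against biased opponents. Paying for steps out of a fixed budget is amortized analysis \citep{Tarjan}. Its probabilistic form underlies the comparison and additive drift theorems \citep{MT,Lengler}, and our proof of the lemma is an argument of this kind. Substituting a drift theorem for the lemma, however, would leave the second layer in place.

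In another line of research, the expected loss is studied under the name {\em Nash regret}, for arbitrary matrix games with noisy payoffs. Over $N$ rounds, \citet{OLO} bound it by $\tilde O(\sqrt N)$, and \citet{Zhang} by a game-dependent multiple of $\log^2 N$. The latter also pays for poorly known matrix entries by counting visits to them. These bounds grow with $N$, so they do not give the results considered here.

Section~\ref{se:def} fixes the model. Section~\ref{se:main} contains the complete proofs of the lemma and the two theorems. Section~\ref{se:more}, which is not needed for these proofs, strengthens the results.

\section{Basic definitions}
\label{se:def}

\subsection{The stage game}

Player 1 (the learner) and player 2 (the opponent) simultaneously choose actions $a_1$ and $a_2$. Their utilities may also depend on a random move by Nature. The two expected utilities have a constant sum. The {\em value} $V$ is the largest expected utility that player 1 can guarantee with a mixed strategy, and a strategy that guarantees it is {\em maximin}. We use two immediate facts. If player 2 can hold player 1 to $x$, then $V\le x$. In a Nash equilibrium, player 1's strategy is maximin and its expected utility is $V$.

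\subsection{The repeated game}

One stage game from a known family is played repeatedly. Player 2 knows which game it is, and also knows player 1's {\em learning strategy}, the rule that maps histories to mixed strategies. Given the history, the two actions and Nature's move are independent. Both actions and both utilities are observed after each round. If $u_t$ is player 1's utility in round $t$, its {\em loss} over $N$ rounds is $\sum_{t\le N}(V-u_t)$. Utilities have finite expectations, and logarithms are to base 2.

\section{Nonguaranteed BL-WoLF-learnability}
\label{se:main}

\subsection{Definition}

\begin{defin}
A family is {\em BL-WoLF-learnable with loss $l$} if some learning strategy keeps the expected loss over $N$ rounds at most $l$, whatever the game in the family, the opponent, and $N$.
\end{defin}

To establish such a bound, imagine paying player 1 a {\em refund} $b_t$ in round $t$. Refunds exist only in the analysis and do not affect play. Call the round {\em fair} if $E[u_t+b_t]\ge V$; it suffices to check this given each history. If every round is fair and the refunds never total more than $l$, then
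\begin{equation}\label{eq}
E\Big[\sum_{t\le N}(V-u_t)\Big]\;\le\;E\Big[\sum_{t\le N}b_t\Big]\;\le\;l .
\end{equation}

\subsection{The central lemma}

We will not need the lemma below, but it is the quickest illustration of (\ref{eq}).

\begin{lemma}[Conitzer and Sandholm, Lemma 1]\label{le}
Let a learning strategy proceed through epochs $i=1,2,\ldots$, using a fixed mixed strategy in epoch $i$ until a learning event starts epoch $i+1$. For a round of epoch $i$ in which player 2 uses the mixed strategy $\sigma$, let $\lambda_i(\sigma)$ be the expected loss, and $p_i(\sigma)$ the probability that the epoch ends. Suppose there are constants $c_i\ge0$ such that, for every game in the family and all $i$ and $\sigma$:

$\bullet$ if $p_i(\sigma)=0$, then $\lambda_i(\sigma)\le0$;

$\bullet$ if $p_i(\sigma)>0$, then $\lambda_i(\sigma)/p_i(\sigma)\le c_i$.

\noindent Then this strategy makes the family BL-WoLF-learnable with loss $\sum_i c_i$.
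\end{lemma}

\begin{proof}
Refund $c_i$ in the round that ends epoch $i$. In both cases the hypothesis says $\lambda_i(\sigma)\le c_i\,p_i(\sigma)$, so every round is fair. No epoch ends twice, so (\ref{eq}) holds with $l=\sum_i c_i$.
\end{proof}

\subsection{Specific game families}

We begin with the family that has stochastic payoffs.

\begin{family}
In {\em get-close-to-one-of-two-targets}, the actions are $1,\ldots,n$, and two distinct actions $k_1,k_2$ are targets. In each round Nature activates one target, choosing $k_j$ with probability $p_j$. The round is then decided as follows:

$\bullet$ If $a_1=a_2\ne k_j$, player 1 wins when $a_1<k_j$ and loses when $a_1>k_j$.

$\bullet$ Otherwise the action nearer to $k_j$ wins, and equal distances give a draw.

\noindent The winner gets $r_j\ge0$ and the loser gets $0$; a draw gives $r_j/2$ to each.\footnote{The even split is implicit in the original description and is used in the original proof.} We have $r_1\neq r_2$, so the utilities reveal which target was active.

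{\em Hidden from player 1:} the targets $k_1$ and $k_2$.
\end{family}

Write $w_j=p_jr_j$. The next result is Theorem 7 of \citet{CS}, with $\lfloor\log n\rfloor$ in place of $\lceil\log n\rceil$.

\begin{thm}\label{th:targets}
If $w_1\ge2w_2$, then {\em get-close-to-one-of-two-targets} is BL-WoLF-learnable with loss $\lfloor\log n\rfloor\,r_1$.
\end{thm}

\begin{proof}
If both players choose $k_1$, each expects at least $w_1/2$, while a player who deviates expects at most $w_2\le w_1/2$. This is therefore an equilibrium. So $k_1$ is maximin, and $V\le w_1/2+w_2\le w_1$.

Player 1 keeps a set $I$ of candidates for $k_1$, initially all actions, and always plays a median element of $I$. A {\em setback} is a round in which $|I|>1$, target $k_1$ is active, and player 1 does not win. If it is a draw, then $k_1=(a_1+a_2)/2$. If it is a defeat, then $k_1<a_1$ when $a_2\le a_1$, and $k_1>a_1$ when $a_2>a_1$. After a setback, player 1 discards the candidates thus excluded, which at least halves $I$. Hence there are at most $\lfloor\log n\rfloor$ setbacks.

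Refund $r_1$ for each setback. While $|I|>1$, player 1 now collects at least $r_1$ whenever $k_1$ is active, and so expects at least $w_1\ge V$. Once $|I|=1$, it plays the maximin action $k_1$. Every round is thus fair, and (\ref{eq}) applies.
\end{proof}

In the second family the payoffs are deterministic, and the randomness comes from the players.

\begin{family}
In {\em generalized-matching-pennies-with-duds}, both players choose among the same $m+n$ actions, of which $n$ are duds and $m>0$ are nonduds. Player 1 loses in exactly two cases:

$\bullet$ the actions {\em match}, that is, $a_1=a_2$;

$\bullet$ $a_1$ is a dud and $a_2$ is not.

\noindent Otherwise player 1 wins. A win is worth $1$ and a defeat $0$.

{\em Hidden from player 1:} which actions are the duds.
\end{family}

\begin{thm}[Conitzer and Sandholm, Theorem 8]\label{th:pennies}
{\em Generalized-matching-pennies-with-duds} is BL-WoLF-learnable with loss $n$.
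\end{thm}

\begin{proof}
Player 2 can mix uniformly over the nonduds, so $V\le1-1/m$. Let player 1 mix uniformly over the actions it has not yet deleted, and delete its action whenever it loses without being matched. Only duds are deleted, so there are at most $n$ such defeats. At least $m$ actions always remain, so each round is a match with probability at most $1/m$. In $N$ rounds, player 1 therefore expects at least $N-N/m-n\ge NV-n$ wins.
\end{proof}

\section{Stronger learnability results}
\label{se:more}

We now show that the same accounting gives more than the original statements. First, a deleted dud does not need a full refund.

\begin{thm}
{\em Generalized-matching-pennies-with-duds} is BL-WoLF-learnable with loss $n(1-1/m)$.
\end{thm}

\begin{proof}
Use the strategy of Theorem~\ref{th:pennies}, and refund $1-1/m$ for each of the at most $n$ deletions. Fix the history and $a_2$. Given a deletion, player 1 collects $1-1/m$. Given no deletion, $a_1$ is uniform on a set containing all $m$ nonduds and loses only by matching, so it wins with probability at least $1-1/m$. Since $V\le1-1/m$, every round is fair.
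\end{proof}

Second, the two-target family is learnable even when neither target dominates. We number the targets so that $w_1\ge w_2$.

\begin{thm}
For all values of its parameters, {\em get-close-to-one-of-two-targets} is BL-WoLF-learnable with loss $\lfloor\log n\rfloor(r_1+r_2)+r_2$.
\end{thm}

\begin{proof}
By Theorem~\ref{th:targets}, we may assume $w_2\le w_1<2w_2$. Let $\{L,R\}=\{1,2\}$ with $k_L<k_R$. By playing $k_L$, player 1 expects at least $w_L$ against any other action, and $w_L/2+w_R\ge w_L$ against $k_L$. By playing $k_R$, player 2 holds any other action to at most $w_L$, and holds $k_R$ to $w_R/2\le w_L$. So $V=w_L\le w_1$, and $k_L$ is maximin. Player 1 goes through up to three phases, any of which may last forever.

$\bullet$ It searches for $k_1$ as in Theorem~\ref{th:targets}, until one candidate remains. The refunds total at most $\lfloor\log n\rfloor r_1$, and with them each round is worth at least $w_1\ge V$.

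$\bullet$ It plays $k_1$ until it loses a round with $a_2=k_1$. We refund $r_2$ for that one round. With this refund, a round is worth at least $w_1$ if $a_2\ne k_1$, and $w_1/2+w_2\ge w_1$ if $a_2=k_1$.

$\bullet$ The defeat that ends the second phase shows that $k_2<k_1$, so $V=w_2$ and $k_2$ is maximin. Player 1 now runs the strategy of Theorem~\ref{th:targets} for $k_2$, with a refund of $r_2$ for each of at most $\lfloor\log n\rfloor$ setbacks. Each round, during and after the search, is worth at least $w_2=V$.

Every round is fair, and adding the refunds gives the bound.
\end{proof}

Finally, Conitzer and Sandholm mention that their lemma has an approximate version, but do not state it. One follows from the proof above. If the hypotheses of Lemma~\ref{le} are weakened to $\lambda_i(\sigma)\le c_i\,p_i(\sigma)+\epsilon$, an extra refund of $\epsilon$ per round bounds the expected loss over $N$ rounds by $\sum_i c_i+N\epsilon$.

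\section{Conclusions and future research}

We proved the central lemma of the BL-WoLF framework and its two applications using only counting and linearity of expectation. In each case a fixed budget, spent in the rounds where the learner makes progress, suffices to make every round fair. We then used the same argument to lower the cost of a dud, and to learn the two-target family for all probabilities and rewards.

We have not shown that these bounds are optimal. For instance, our matching-pennies learner ignores the fact that an action which exposes a dud must itself be a nondud. Determining the least achievable loss for each family is left for future research.

\end{document}
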